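\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title{Sharp Accuracy Limits for Constrained Strongly Quasiconvex Optimization with Inexact Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine, up to absolute constants, how accurately a strongly quasiconvex program can be solved from inexact function values. The objective and the constraints are $L$-Lipschitz and strongly quasiconvex with modulus $\mu$ on the $R$-neighborhood of a convex compact set $M\subset\R^n$ of diameter $R\le L/(8\mu)$. Each function is observed with a fixed, unknown perturbation of size at most $\Delta$. Let the number $N$ of evaluations exceed a fixed power of $n\ln(LR/\Delta)$, and put $d=1+n/\ln N$. The smallest distance to the solution that can be guaranteed has order
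$\delta_*=\min\{(d\Delta/\mu)^{1/2},(L\sqrt d\,\Delta/\mu^2)^{1/3}\}$,
provided that $\delta_*\le R$. The smallest error in the objective and constraint values then has order
$\Delta+Ld^{1/4}N^{-1/n}\sqrt{\Delta/\mu}$.
For strongly convex data the distance is the same, but the error in the values has order $\mu\delta_*^2\le d\Delta$. The upper bounds hold for every $M$. They are attained by a randomized method that needs no differentiability, no Slater point, no lower bound on subgradients and no knowledge of the optimal value. The lower bounds hold for all randomized methods when $M$ is a ball.
\end{abstract}

\section{Introduction}

Strongly quasiconvex functions were introduced by Polyak \cite{Polyak}. Much of the recent work on them asks whether they can take the place of strongly convex functions in convergence theorems. Positive answers are known for proximal and gradient methods; see \cite{Lara} and the survey \cite{GLM}. Khachatryan and Lara \cite{KL} brought this question to derivative-free optimization under strongly quasiconvex constraints. Their switching finite-difference method has an $O(k^{-1/4})$ estimate when function values are exact and gradients are Lipschitz and bounded away from zero. Their penalty method uses the optimal value.

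Function values that come from a simulation or a discretization carry a systematic error, which repeated evaluation does not remove. The basic question is then which accuracy can be reached at all. For convex functions this has been studied in depth. Belloni et al.\ \cite{BLNR} showed that simulated annealing reaches accuracy $\varepsilon$ under errors of order $\varepsilon/n$. Singer and Vondr\'ak \cite{SV} proved that small errors can force superpolynomially many evaluations. Risteski and Li \cite{RL} found the admissible error for polynomially many evaluations up to a polylogarithmic factor: for normalized problems it is $\max\{\varepsilon/n,\varepsilon^2/\sqrt n\}$. Bounds for strongly convex and for smooth problems appear in \cite{PLG,Loginov}, and Zhang et al.\ \cite{ZLC} proved hitting-time estimates for nonconvex functions that are stable under small perturbations. To our knowledge, the attainable accuracy was not known for strongly quasiconvex functions, even without constraints.

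\paragraph{Our contributions.}
We answer this question for programs whose objective and constraints are $L$-Lipschitz and strongly quasiconvex with modulus $\mu$ on the $R$-neighborhood of a convex compact set $M$ of diameter $R$. The evaluation errors are arbitrary Borel functions bounded by $\Delta$, fixed before the method starts. For a budget of $N$ evaluations, set
\begin{equation}\label{eq:scales}
 d=1+\frac{n}{\ln N},\qquad
 \rho=d^{1/4}\sqrt{\frac{\Delta}{\mu}},\qquad
 \delta_*=\min\Big\{d^{1/4}\rho,\ \Big(\frac{L\rho^2}{\mu}\Big)^{1/3}\Big\}.
\end{equation}
Assume that $\delta_*\le R\le L/(8\mu)$ and that $N$ exceeds a fixed power of $n\ln(LR/\Delta)$. Theorems \ref{thm:upper} and \ref{thm:lower} give the following optimal worst-case errors, up to absolute constants. The upper bounds hold for every $M$, and the lower bounds hold for a ball.
\begin{center}
\begin{tabular}{lcc}
\toprule
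 & distance to the solution & objective and constraint error\\
\midrule
strongly quasiconvex data & $\delta_*$ & $\Delta+L\rho N^{-1/n}$\\
strongly convex data & $\delta_*$ & $\mu\delta_*^2$\\
\bottomrule
\end{tabular}
\end{center}
Thus strong quasiconvexity is as good as strong convexity for locating the solution, but it is weaker for function values. An error $\Delta$ in the data produces an error proportional to $\sqrt\Delta$ in the result, and only exponentially many evaluations overcome this. Since the estimates lose no logarithms, they also give a version of the theorem of \cite{RL} that is sharp up to constants for all these budgets (Theorem \ref{thm:convex}).

The upper bounds rest on two facts. First, a random walk can follow the perturbed sublevel sets of a quasiconvex function until their volume collapses, although these sets need not be convex or connected. Second, when this descent is confined to a ball of suitable radius, a single random point of the last set yields a cutting plane. Descent through exact sublevel sets by random walks is due to Bertsimas and Vempala \cite{BV}, and minimization over small balls is used as a subroutine in \cite{CJ}. Our use of volume-controlled maps is related to the isoperimetric argument of \cite{ZLC}. The lower bounds hide a random direction, as in \cite{SV,RL}.

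\medskip
Section \ref{sec:prelim} describes the model and two consequences of strong quasiconvexity. Section \ref{sec:level} analyzes the descent through sublevel sets. Section \ref{sec:cut} builds the cutting-plane method and proves the upper bounds. Section \ref{sec:lower} contains the lower bounds and the application to convex programs.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We write $B_r(x)$ for the closed Euclidean ball, $|A|$ for the volume of $A$, $\Pi_M$ for the projection onto $M$, and $t^+=\max\{t,0\}$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

A function $F$ on a convex set is strongly quasiconvex with modulus $\mu>0$ if
\begin{equation}\label{eq:sqc}
 F((1-\lambda)x+\lambda y)\le\max\{F(x),F(y)\}-\frac{\mu}{2}\lambda(1-\lambda)\|x-y\|^2
\end{equation}
for all $x,y$ and all $\lambda\in[0,1]$. The case $\mu=0$ defines quasiconvexity. Strong convexity is defined by putting $(1-\lambda)F(x)+\lambda F(y)$ in place of the maximum. All three properties are preserved by finite maxima.

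Let $M\subset\R^n$ be convex and compact with $R=\diam M>0$. Fix $x^0\in M$ and, as in \cite{KL}, put $\Omega=M+B_R(0)$. We consider the problem
\begin{equation}\label{eq:P}
 \min f_0(x),\qquad x\in Q:=\{x\in M:\ f_i(x)\le0,\ i=1,\dots,m\},
\end{equation}
where $m\ge0$ and $Q\ne\emptyset$. The functions $f_0,\dots,f_m$ are $L$-Lipschitz and strongly quasiconvex with modulus $\mu$ on $\Omega$. The problem has a unique solution $x^*$. With $f_0^*=f_0(x^*)$, the error of a point $x\in M$ is
\[
 e(x):=\max\{f_0(x)-f_0^*,\ f_1(x),\dots,f_m(x)\}.
\]

An \emph{evaluation} at $x\in\Omega$ returns $\tilde f_0(x),\dots,\tilde f_m(x)$, where the $\tilde f_i$ are fixed Borel functions with $|\tilde f_i-f_i|\le\Delta$, and $\Delta>0$. A method knows $M,\mu,L,\Delta$. It may randomize, makes at most $N\ge2$ evaluations, and returns a point $\hat x\in M$. When we speak of running time, arithmetic operations on reals, random draws from a ball and projections onto $M$ have unit cost.

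With the notation \eqref{eq:scales}, our standing assumption is
\begin{equation}\label{eq:standing}
 \delta_*\le R\le \frac{L}{8\mu}.
\end{equation}
The first inequality says that the distance estimate is not vacuous. The second costs at most a factor $6$ in $L$, because \eqref{eq:sqc} on a diameter of $\Omega$ forces $L\ge3\mu R/2$. We put $\kappa=LR/\Delta$.

Dividing all functions by $\mu$ changes none of $d,\rho,\delta_*,\kappa$. Hence \emph{we take $\mu=1$ in all auxiliary results and in the proofs of Theorems \ref{thm:upper} and \ref{thm:lower}}. Then \eqref{eq:standing} gives
\begin{equation}\label{eq:order}
 \sqrt\Delta\le\rho\le\delta_*\le R\le L/8,\qquad \kappa\ge8 .
\end{equation}
For the second inequality, note that $\delta_*^3=L\rho^2$ and $\delta_*\le L$ imply $\rho\le\delta_*$.

We use the following known facts.
\begin{itemize}
\item[$(a)$] If $K$ is a convex body and $g$ is Lipschitz with mean $g_K$ on $K$, then $\int_K|g-g_K|\le\frac12\diam(K)\int_K\|\nabla g\|$ \cite{AD}.
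\item[$(b)$] A bounded random variable $h\ge0$ satisfies Pinsker's inequality
$(\mathbb E|h-\mathbb Eh|)^2\le2\,\mathbb Eh\,\big(\mathbb E[h\ln h]-\mathbb Eh\ln\mathbb Eh\big)$.
\item[$(c)$] Each half of an ellipsoid $E$, cut through its center, lies in an explicit ellipsoid of volume at most $\exp(-\frac1{2n+2})|E|$ \cite{GLS}.
\item[$(d)$] A convex body lying between known balls $B_r(x)$ and $B_{r'}(x)$ can be sampled within total variation $\eta$ of the uniform law. The number of membership tests and operations is polynomial in $n$, $\ln(r'/r)$ and $1/\eta$ \cite{GLS,KLS}.
\item[$(e)$] If $\theta$ is uniform on the unit sphere and $0<\tau\le1/2$, then $\mathbb P(|\langle\theta,x\rangle|>\tau\|x\|)\le2\exp(-n\tau^2/2)$ for every $x$ \cite[Lemma 2.2]{Ball}.
\end{itemize}

The first lemma converts function values into distances. It is the error bound of \cite[Lemma 4]{KL} with a weaker constant.

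\begin{lemma}\label{lem:eb}
Let $F$ be continuous and strongly quasiconvex with modulus $1$ on $M$, and let $K=\{x\in M:F(x)\le\ell\}\neq\emptyset$. Then $\dist(y,K)^2\le8(F(y)-\ell)^+$ for all $y\in M$.
\end{lemma}

\begin{proof}
If $y\notin K$, then the midpoint of $y$ and $\Pi_K(y)$ is not in $K$. Hence \eqref{eq:sqc} gives $\ell<F(y)-\frac18\dist(y,K)^2$.
\end{proof}

We next isolate the descent property on which the method relies. Let $\delta>0$, $z\in M$ and $\ell\in\R$. We call $(z,\ell)$ a \emph{$\delta$-anchor} of $F:\Omega\to\R$ if
\begin{equation}\label{eq:anchor}
 F\big((1-\lambda)y+\lambda(z+v)\big)\le
 \max\Big\{\ell+L\|v\|,\ F(y)-\frac\lambda6\big(\|y-z-v\|^2+\delta^2\big)\Big\}
\end{equation}
for all $y\in\Omega$, $\|v\|\le R$ and $0<\lambda\le1/2$. Anchors appear only in the analysis.

\begin{lemma}\label{lem:anchor}
Let $F$ be $L$-Lipschitz on $\Omega$.
\begin{itemize}
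\item[$(i)$] If $F$ is strongly quasiconvex with modulus $1$, and $a,b\in M$ satisfy $\|a-b\|=2\delta$, then $\big(\frac{a+b}2,\max\{F(a),F(b)\}\big)$ is a $\delta$-anchor.
\item[$(ii)$] If $F$ is strongly convex with modulus $1$, and $z\in M$, then $(z,F(z)+\delta^2)$ is a $\delta$-anchor.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(z,\ell)$ be the pair in question, and put $w=z+v$ and $\ell'=\ell+L\|v\|$. In both cases $F(w)\le\ell'$. If $F(y)\le\ell'$, then \eqref{eq:anchor} follows from quasiconvexity. Assume that $F(y)>\ell'$.

$(i)$ The points $a'=a+v$ and $b'=b+v$ have values at most $\ell'$. Let $a'$ be the one farther from $y$. By the parallelogram identity, $\|y-a'\|^2\ge\|y-w\|^2+\delta^2$. Put $\lambda_1=\lambda/(2-\lambda)\in[\lambda/2,1/3]$ and $y_1=(1-\lambda_1)y+\lambda_1a'$. Then \eqref{eq:sqc} gives $F(y_1)\le F(y)-\frac\lambda6\|y-a'\|^2$. Since
\[
 (1-\lambda)y+\lambda w=(1-\tfrac\lambda2)y_1+\tfrac\lambda2b',
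\]
quasiconvexity yields \eqref{eq:anchor}.

$(ii)$ Here $F(y)-F(w)\ge\delta^2$. By strong convexity, the left-hand side of \eqref{eq:anchor} is at most $F(y)-\lambda\delta^2-\frac\lambda4\|y-w\|^2$.
\end{proof}

\section{A Level-Set Sampling Method}\label{sec:level}

This section uses only quasiconvexity. A random walk in a perturbed sublevel set need not mix, since the set can be very irregular. The next lemma shows that it still becomes uniform on a convex subset of comparable volume. The walk does not need to know this subset.

\begin{lemma}\label{lem:sample}
Let $\Gamma\ge\max\{n,2\}$ be an integer. Let $S'\subset K\subset S$ be bounded Borel sets such that $K$ is a convex body,
\[
 B_1(0)\subset K\subset B_\Gamma(0),\qquad |S|\le\Gamma|S'|.
\]
There is a randomized procedure with input $y_0\in S'$ that uses at most $\Gamma^C$ operations and membership tests for $S$ and $S'$, and has the following property. For all $y_0\in S'$ outside a set of volume at most $|S'|/\Gamma$, its output is within total variation $1/\Gamma$ of the uniform law on $S'$.
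\end{lemma}

\begin{proof}
Put $r=1/n$ and $W=(1+r)S$. Then $W\supset K+B_r(0)$ and $|W|\le3\Gamma|S'|$. Consider the walk that proposes a uniform point of $B_r(y)$ from $y$, and moves there if the proposal lies in $W$. Its transition operator $P$ is self-adjoint on $L^2(W)$ and preserves integrals. For $y\in K$, the next state is uniform on $B_r(y)$.

Let $J=(72\Gamma^7)^2$. A \emph{trial} starts at $y_0$ and makes a number of steps drawn uniformly from $\{2,4,\dots,2J\}$. The procedure makes $6\Gamma^3$ independent trials and returns the first endpoint in $S'$. If there is none, it returns $y_0$.

We first show that the density of an endpoint is nearly constant on $K$. Let $h_j$ be the density after $j\ge1$ steps. Thus $h_1$ is uniform on $B_r(y_0)$ and $h_{j+1}=Ph_j$. Put
\[
 H_j=\int_W h_j\ln h_j-\int_W h_{j+1}\ln h_{j+1}
 =\int_W\big[P(h_j\ln h_j)-Ph_j\ln Ph_j\big].
\]
The last integrand is nonnegative by Jensen's inequality. Every density $h$ on $W$ has $\int h\ln h\ge-\ln|W|$, so
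\[
 \sum_{j\ge1}H_j\le\ln\frac{|W|}{|B_r(0)|}\le\ln(3\Gamma)+n\ln(n\Gamma)\le4\Gamma^2 .
\]
For $y\in K$, let $\omega_j(y)$ be the mean of $|h_j-h_{j+1}(y)|$ over $B_r(y)$. Fact $(b)$ and the Cauchy--Schwarz inequality give $\int_K\omega_j\le\sqrt{2H_j}$.

Extend $h_j$ by zero and let $g=h_j*\phi$, where $\phi(v)=(n+1)(1-\|v\|/r)^+/|B_r(0)|$. Since $\int\phi=1$ and $\int\nabla\phi=0$, we have on $K$
\[
 |g-h_{j+1}|\le(n+1)\omega_j,\qquad \|\nabla g\|\le n(n+1)\omega_j .
\]
By $(a)$,
\[
 \int_K|h_{j+1}-g_K|\le(n+1)(1+n\Gamma)\sqrt{2H_j}\le4\Gamma^3\sqrt{2H_j}.
\]
We average over $j=1,3,\dots,2J-1$. For some constant $\gamma$, the density $\bar h$ of an endpoint satisfies
\begin{equation}\label{eq:flat}
 \int_K|\bar h-\gamma|\le\frac{12\Gamma^4}{\sqrt J}=\frac1{6\Gamma^3}.
\end{equation}

Next we bound the probability $p(y_0)$ that a trial ends in $S'$. We have $p=\bar P1_{S'}$, where $\bar P=J^{-1}\sum_{j=1}^JP^{2j}$. Let $A=\{y\in S':p(y)<1/(3\Gamma^2)\}$. Then
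\[
 \frac{|A|}{3\Gamma^2}\ge\langle1_A,\bar P1_{S'}\rangle\ge\langle1_A,\bar P1_A\rangle
 =\frac1J\sum_{j=1}^J\|P^j1_A\|_{L^2}^2\ge\frac{|A|^2}{|W|}.
\]
Hence $|A|\le|S'|/\Gamma$.

Let $y_0\notin A$. By \eqref{eq:flat}, the law of an endpoint conditioned to lie in $S'$ is within total variation $1/(6\Gamma^3p(y_0))\le1/(2\Gamma)$ of the uniform law. All trials miss $S'$ with probability at most $\exp(-2\Gamma)\le1/(2\Gamma)$. Adding the two errors proves the lemma.
\end{proof}

The coordinates required in Lemma \ref{lem:sample} can be obtained from one random simplex.

\begin{lemma}\label{lem:round}
Let $S'$ be a Borel subset of a convex body $K$ with $|K|\le\Lambda|S'|$, and let $v_0,\dots,v_n$ be independent and uniform on $S'$. Let $T$ be an affine map sending these points to the vertices of a regular simplex circumscribed about $B_1(0)$. If $0<\eta\le1/2$, then with probability at least $1-4n(n+1)\Lambda\eta$,
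\[
 B_1(0)\subset T(K)\subset B_{n(n+1)/\eta}(0).
\]
\end{lemma}

\begin{proof}
The points are almost surely affinely independent, and the first inclusion follows from convexity. Condition on all points except $v_i$. Let $a_i$ be an affine function vanishing at them, with $\max_K|a_i|=1$.

Each section $K\cap\{a_i=s\}$ with $|s|\le1/2$ spans a cone in $K$ with a point where $|a_i|=1$. Comparing its volume with $|K|$ shows that, under the uniform law on $K$, the density of $a_i$ at $s$ is at most $2n$. Thus $\mathbb P(|a_i(v_i)|\le\eta)\le4n\Lambda\eta$.

Outside these $n+1$ events, the barycentric coordinates $a_i(x)/a_i(v_i)$ of every $x\in K$ are at most $1/\eta$ in absolute value. The vertices of the regular simplex have norm $n$, and the second inclusion follows.
\end{proof}

Let $B\subset\Omega$ be a known convex body, let $\tilde F:B\to\R$ be Borel, and let $q\ge10n\ln\kappa$ be an integer. In particular, $q\ge20n$. We suppose that $B$ can be sampled within total variation $q^{-10}$ of the uniform law. In our applications $B$ is a ball or $M+B_{\Delta/L}(0)$, so $(d)$ provides such a sampler without any evaluations.

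\begin{algorithm}[H]
\caption{Level-Set Descent on $B$}\label{alg:level}
\begin{algorithmic}[1]
\State Set $t_0=+\infty$, and write $S_j=\{y\in B:\tilde F(y)\le t_j\}$.
\For{$j=0,\dots,q-1$}
\State Draw $q^5$ points from $S_j$. Let $t_{j+1}$ be the $q^3$-th smallest of their values under $\tilde F$.
\If{$t_{j+1}>t_j-2\Delta$}
\State \Return a new point $Y$ drawn from $S_j$.
\EndIf
\State Draw $q^6$ more points from $S_j$, and keep the first $n+2$ that lie in $S_{j+1}$.
\State Use $n+1$ of them to choose coordinates as in Lemma \ref{lem:round}. Call the last one $y_0$.
\State For all draws from $S_{j+1}$, use Lemma \ref{lem:sample} with this $y_0$, $S=S_j$, $S'=S_{j+1}$, $\Gamma=q^{10}$.
\EndFor
\end{algorithmic}
\end{algorithm}

If a step cannot be carried out, or if the loop ends, the algorithm returns an arbitrary point of $B$. The following theorem says that the output avoids every set that can be moved to lower values without losing much volume.

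\begin{theorem}\label{thm:level}
Let $F$ be quasiconvex and $L$-Lipschitz on $B$, with $|\tilde F-F|\le\Delta$. Algorithm \ref{alg:level} uses at most $q^C$ evaluations of $\tilde F$, operations, and draws from or membership tests for $B$. Let $A\subset B$ be a Borel set and $\Phi$ an affine map such that
\begin{equation}\label{eq:push}
 \Phi(A)\subset B,\qquad |\det\Phi|\ge1/q,\qquad F(\Phi(y))\le F(y)-4\Delta\quad\forall\,y\in A.
\end{equation}
Then the output satisfies $\mathbb P(Y\in A)\le3/q$.
\end{theorem}

\begin{proof}
Once constructed, the sampler of $S_{j+1}$ does not call the earlier samplers. The cost estimate therefore follows from Lemma \ref{lem:sample}.

Consider an ideal run, in which all draws from $S_j$ are independent and exactly uniform. Call stage $j$ \emph{good} if
\begin{equation}\label{eq:quantile}
 |S_{j+1}|\ge\frac{|S_j|}{2q^2},\qquad
 |\{y\in B:\tilde F(y)<t_{j+1}\}|\le\frac{2|S_j|}{q^2},
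\end{equation}
and if, unless the run stops, the sampler constructed for $S_{j+1}$ is within $q^{-10}$ of uniform.

Represent the sampled values as quantiles of independent uniform variables on $[0,1]$. Then \eqref{eq:quantile} holds whenever the $q^3$-th smallest of these $q^5$ variables lies in $[\frac1{2q^2},\frac2{q^2}]$. By Chebyshev's inequality for the two binomial counts, this fails with probability at most $4q^{-3}$.

Suppose that \eqref{eq:quantile} holds and the run does not stop. Then $t_{j+1}+2\Delta\le t_j$, so the convex set $K=\{y\in B:F(y)\le t_{j+1}+\Delta\}$ satisfies
\[
 S_{j+1}\subset K\subset S_j .
\]
The expected number of draws needed to obtain $n+2$ points of $S_{j+1}$ is at most $2q^2(n+2)\le q^3$. Hence $q^6$ draws suffice except with probability $q^{-3}$. By Lemma \ref{lem:round} with $\Lambda=2q^2$ and $\eta=q^{-7}$, the hypotheses of Lemma \ref{lem:sample} hold in the new coordinates except with probability $q^{-3}$. The point $y_0$ is exceptional with probability at most $q^{-10}$. So a stage that follows good stages is itself good except with probability $7q^{-3}$.

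Such a stage makes at most $q^7$ draws. Its actual and ideal draws can therefore be coupled to coincide except with probability $q^{-3}$. Consequently, outside an event of probability $8q^{-2}\le1/q$, the actual run coincides with an ideal run in which all stages are good.

We claim that such a run stops inside the loop. Otherwise $S_{j+2}\subset\{\tilde F<t_{j+1}\}$ for all $j\le q-2$, and \eqref{eq:quantile} gives $|S_{q-2}|\le\exp(3-q)|B|$. On the other hand,
\[
 t_{q-2}\ge t_q+4\Delta\ge\min_BF+3\Delta .
\]
Since $\diam B\le3R$, the set $S_{q-2}$ contains the copy of $B$ shrunk by the factor $1/(3\kappa)$ about a minimizer of $F$. It follows that $q\le3+n\ln(3\kappa)$, contrary to the choice of $q$.

Let $j$ be the last stage. For $y\in A\cap S_j$ we have $\tilde F(\Phi(y))\le t_j-2\Delta<t_{j+1}$. By \eqref{eq:push} and \eqref{eq:quantile},
\[
 \frac{|A\cap S_j|}{q}\le|\Phi(A\cap S_j)|\le\frac{2|S_j|}{q^2}.
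\]
Thus the final ideal draw lies in $A$ with probability at most $2/q$. Adding the exceptional probability $1/q$ completes the proof.
\end{proof}

\section{A Stochastic Cutting-Plane Method}\label{sec:cut}

Fix an integer $q\ge10n\ln\kappa$ and a length $\delta$. Define
\begin{equation}\label{eq:alpha}
 D=1+\frac n{\ln q},\qquad \alpha=\frac{100\sqrt D\,\Delta}{\delta},
 \qquad\text{and assume that}\quad \delta^2\ge100\Delta,\quad \alpha\le\frac R2 .
\end{equation}
Since $1-s\ge\exp(-2s)$ on $[0,1/2]$, we have
\begin{equation}\label{eq:jac}
 (1-s)^n\ge1/q\qquad\text{for }0\le s\le1/(2D).
\end{equation}
Until Theorem \ref{thm:upper}, $F$ is a quasiconvex $L$-Lipschitz function on $\Omega$ with a $\delta$-anchor $(z,\ell)$, and $\tilde F$ is Borel with $|\tilde F-F|\le\Delta$.

For large $\delta$, we can apply Theorem \ref{thm:level} to a homothety centered at $z$. For small $\delta$, a homothety loses too much volume. The next lemma replaces it by a map that is nearly a translation and contracts just enough to stay in a ball.

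\begin{lemma}\label{lem:cut}
Suppose that $\delta^2<48D\Delta$, $\dist(x,M)\le\alpha$ and $F(x)\ge\ell+2L\alpha+4\Delta$. Then the output $Y$ of Algorithm \ref{alg:level} on $B=B_\alpha(x)$ satisfies
\[
 \mathbb P\big(\langle Y-x,z-x\rangle>\Delta\big)\ge1-3/q .
\]
\end{lemma}

\begin{proof}
We have $B\subset\Omega$ and $\alpha^2>200\Delta$. Put
\[
 u=z-x,\qquad \lambda=\frac{48\Delta}{\|u\|^2+\delta^2}\le\frac12,\qquad \beta=\frac{50\Delta}{\alpha^2}\le\frac14 .
\]
By \eqref{eq:alpha}, $\beta\alpha\le\delta/2$ and $\lambda\beta\le2400\Delta^2/(\alpha\delta)^2\le1/(2D)$. We verify \eqref{eq:push} for
\[
 A=\{x+\xi:\ \|\xi\|\le\alpha,\ \langle\xi,u\rangle\le\Delta\},\qquad
 \Phi(x+\xi)=x+(1-\lambda\beta)\xi+\lambda u .
\]
The bound on the determinant is \eqref{eq:jac}. For $y=x+\xi\in A$,
\[
 \|\Phi(y)-x\|^2\le(1-\lambda\beta)\alpha^2+2\lambda\Delta+\lambda^2\|u\|^2
 \le\alpha^2-50\lambda\Delta+2\lambda\Delta+48\lambda\Delta=\alpha^2 ,
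\]
so $\Phi(A)\subset B$.

Finally, $\Phi(y)=(1-\lambda)y+\lambda(z+v)$ with $v=(1-\beta)\xi$, and
\[
 \|y-z-v\|^2+\delta^2=\|\beta\xi-u\|^2+\delta^2
 \ge\tfrac12\|u\|^2-\beta^2\alpha^2+\delta^2\ge\tfrac12(\|u\|^2+\delta^2).
\]
Hence \eqref{eq:anchor} gives $F(\Phi(y))\le\max\{\ell+L\alpha,F(y)-4\Delta\}$. This maximum equals $F(y)-4\Delta$, because $F(y)\ge F(x)-L\alpha$. Theorem \ref{thm:level} now applies.
\end{proof}

\subsection{Algorithmic Scheme}

\begin{algorithm}[H]
\caption{Cutting Planes from Level-Set Samples}\label{alg:cut}
\begin{algorithmic}[1]
\If{$\delta^2\ge48D\Delta$}
\State Run Algorithm \ref{alg:level} on $M+B_{\Delta/L}(0)$ and \Return $\Pi_M(Y)$.
\EndIf
\State Set $E=B_{2R}(x^0)$.
\For{$k=1,\dots,\lfloor4n^2\ln\kappa\rfloor+1$}
\State Let $x$ be the center of $E$.
\If{$\dist(x,M)>\alpha$}
\State Set $p=\Pi_M(x)-x$.
\Else
\State Record $x$ and $\tilde F(x)$. Run Algorithm \ref{alg:level} on $B_\alpha(x)$ and set $p=Y-x$.
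\EndIf
\State If $p\ne0$, replace $E$ by the ellipsoid of $(c)$ containing $\{x'\in E:\langle p,x'-x\rangle\ge0\}$.
\EndFor
\State \Return the projection onto $M$ of a recorded point with the least value of $\tilde F$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results}

We first show that the method nearly reaches the level of any given anchor.

\begin{theorem}\label{thm:reach}
Under \eqref{eq:alpha}, with probability at least $1-15n^2(\ln\kappa)/q$, the output $\hat x\in M$ of Algorithm \ref{alg:cut} satisfies
\[
 F(\hat x)\le\ell+
 \begin{cases}
 5\Delta,&\delta^2\ge48D\Delta,\\
 4L\alpha,&\delta^2<48D\Delta .
 \end{cases}
\]
\end{theorem}

\begin{proof}
In the first case, put $\lambda=24\Delta/\delta^2\le1/(2D)$ and $\Phi(y)=(1-\lambda)y+\lambda z$. This map sends $B=M+B_{\Delta/L}(0)$ into itself. By \eqref{eq:jac} and by \eqref{eq:anchor} with $v=0$, it satisfies \eqref{eq:push} for $A=\{y\in B:F(y)\ge\ell+4\Delta\}$. So $F(Y)<\ell+4\Delta$ with probability at least $1-3/q$. The projection adds at most $\Delta$.

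In the second case, let $Z=B_{\Delta/\alpha}(z)$. Since $\Delta/\alpha\le\alpha\le R$, the initial ellipsoid contains $Z$. If $\dist(x,M)>\alpha$, then $\langle p,z-x\rangle\ge\|p\|^2>\alpha\|p\|$, and the cut retains $Z$. If $x$ is recorded and $F(x)\ge\ell+2L\alpha+4\Delta$, then Lemma \ref{lem:cut} applies. With conditional probability at least $1-3/q$ it gives $\langle p,z-x\rangle>\Delta$. As $\|p\|\le\alpha$, this cut also retains $Z$.

There are at most $5n^2\ln\kappa$ steps, so with the stated probability no application of Lemma \ref{lem:cut} fails. The initial ellipsoid has volume $(2R\alpha/\Delta)^n|Z|\le\kappa^n|Z|$. By $(c)$, it is impossible that every step makes a cut retaining $Z$. Hence some recorded point has $F(x)<\ell+2L\alpha+4\Delta$. Selection by $\tilde F$ adds at most $2\Delta$, and the projection adds at most $L\alpha$. Since $6\Delta\le\alpha^2\le L\alpha$, the estimate follows.
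\end{proof}

We now return to problem \eqref{eq:P}, with an arbitrary modulus $\mu$.

\begin{theorem}[Upper bounds]\label{thm:upper}
There are absolute constants $C_0,C$ with the following property. Assume \eqref{eq:standing} and $N\ge(n\ln\kappa)^{C_0}$. For each estimate below there is a method, with at most $N$ evaluations and running time polynomial in $N$ and $m$, that achieves it with probability at least $9/10$ for every problem \eqref{eq:P} and all admissible $\tilde f_0,\dots,\tilde f_m$:
\begin{itemize}
\item[$(i)$] $\|\hat x-x^*\|\le C\delta_*$;
\item[$(ii)$] $e(\hat x)\le C(\Delta+L\rho N^{-1/n})$;
\item[$(iii)$] $e(\hat x)\le C\mu\delta_*^2$, if all $f_i$ are strongly convex with modulus $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu=1$. For $t\in\R$, the function
\[
 F_t=\max\{f_0-t,f_1,\dots,f_m\}
\]
is $L$-Lipschitz and strongly quasiconvex with modulus $1$. In case $(iii)$ it is strongly convex. One evaluation gives a value $\tilde F_t$ within $\Delta$ of $F_t$.

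\emph{The bisection.} Let $x_t$ be the output of Algorithm \ref{alg:cut} for $F_t$. Given a tolerance $\varepsilon$, we \emph{accept} $t$ if $\tilde F_t(x_t)\le\varepsilon+\Delta$, and \emph{reject} it otherwise. Put $t_\pm=\tilde f_0(x^0)\pm(LR+\Delta)$, so that $t_-\le f_0^*\le t_+$. If $t_+$ is rejected, we return $x_{t_+}$. Otherwise, $O(\ln\kappa)$ bisection steps produce an accepted $t$ and a number $t'\in[t-\Delta,t]$ that is rejected or equals $t_-$. We then return $\hat x=x_t$, which satisfies
\begin{equation}\label{eq:bisect}
 F_{t'}(\hat x)\le\varepsilon+3\Delta .
\end{equation}

\emph{The parameters.} By Theorem \ref{thm:level}, the whole procedure makes at most $q^{C'}$ evaluations, with $C'$ absolute. Take $q=\lfloor(N/2)^{1/C'}\rfloor$. If $C_0$ is large enough, then $q\ge10n\ln\kappa$ and $D\le C_1d$ for an absolute $C_1\ge1$. Moreover, the total failure probability $O(n^2\ln^2\kappa/q)$ of all applications of Theorem \ref{thm:reach} is at most $1/10$. We work on the event that none fails.

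Put $C_2=200\sqrt{C_1}$. We use $\delta=C_2\sigma$ with $\sigma=\rho$ or $\sigma=\delta_*$. By \eqref{eq:order}, $\alpha\le\rho^2/(2\sigma)\le R/2$, so \eqref{eq:alpha} holds. For a given $\delta$-anchor $(z,\ell)$ of $F_t$, Theorem \ref{thm:reach} yields
\begin{equation}\label{eq:excess}
 F_t(x_t)\le\ell+2L\rho\quad\text{if }\sigma=\rho,\qquad
 F_t(x_t)\le\ell+\delta^2\quad\text{if }\sigma=\delta_* .
\end{equation}
The first bound follows from $5\Delta\le L\rho$ and $\alpha\le\rho/2$. For the second, note that $5\Delta\le\delta^2$. If $\delta^2<48D\Delta$, then $\delta_*<\sqrt{d\Delta}$. In that case $\delta_*^3=L\rho^2$, and $4L\alpha\le2\delta_*^2\le\delta^2$.

\emph{Proof of $(i)$.} Take $\delta=C_2\delta_*$ and $\varepsilon=\delta^2$. If $2\delta>R$, any point of $M$ will do. Otherwise define
\[
 \ell(t)=\min\big\{\max\{F_t(a),F_t(b)\}:\ a,b\in M,\ \|a-b\|=2\delta\big\}.
\]
For $\ell'<\ell(t)$, the convex set $\{x\in M:F_t(x)\le\ell'\}$ has diameter at most $2\delta$. By Lemma \ref{lem:anchor}$(i)$ and \eqref{eq:excess}, $F_t(x_t)\le\ell(t)+\delta^2$. In particular, $\ell(t)>0$ for every rejected $t$.

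Suppose that $t_+$ is rejected. For $0\le\ell'<\ell(t_+)$, the set $\{x\in M:F_{t_+}(x)\le\ell'\}$ contains $x^*$. We apply Lemma \ref{lem:eb} to it and let $\ell'\uparrow\ell(t_+)$. This gives $\|\hat x-x^*\|\le2\delta+\sqrt8\,\delta$.

Otherwise put $t''=\max\{t',f_0^*\}$. The set $\{x\in M:F_{t''}(x)\le0\}$ contains $x^*$ and has diameter at most $2\delta$. Indeed, it equals $\{x^*\}$ if $t''=f_0^*$, and $t''$ is rejected if $t''>f_0^*$. By \eqref{eq:bisect}, $F_{t''}(\hat x)\le2\delta^2$. Lemma \ref{lem:eb} gives $\|\hat x-x^*\|\le6\delta$.

\emph{Proof of $(iii)$.} Take $\delta=C_2\delta_*$ and $\varepsilon=2\delta^2$. Lemma \ref{lem:anchor}$(ii)$, applied at the minimizer of $F_t$ on $M$, and \eqref{eq:excess} give
\begin{equation}\label{eq:value}
 F_t(x_t)\le\min_MF_t+\varepsilon .
\end{equation}
Hence every tested $t\ge f_0^*$ is accepted, and $t'\le f_0^*$. By \eqref{eq:bisect}, $e(\hat x)\le\varepsilon+3\Delta$.

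\emph{Proof of $(ii)$.} First let $N<18^n$. It suffices to obtain $e(\hat x)\le CL\rho$. Take $\delta=C_2\rho$. If $4\delta>R$, every $x\in M$ has $e(x)\le LR\le4L\delta$. Otherwise let $a$ minimize $F_t$ on $M$. Some point of $M$ is at distance at least $R/2$ from $a$, so there is $b\in M$ with $\|a-b\|=2\delta$. Lemma \ref{lem:anchor}$(i)$ and \eqref{eq:excess} give \eqref{eq:value} with $\varepsilon=2L\delta+2L\rho$. We conclude as in $(iii)$.

Now let $N\ge18^n$. Then $d\le2$ and $\delta_*\le2\rho$. Part $(i)$ uses at most $N/2$ evaluations and gives a ball of radius $r=12C_2\rho$ containing $x^*$. Partition $\R^n$ into cubes of diameter $s=18rN^{-1/n}\le r$. Since $|B_1(0)|\le(2\pi\mathrm e/n)^{n/2}$, at most $(9r/s)^n\le N/2$ cubes meet this ball. Evaluate at the projections of their centers onto $M$. One of these points is within $s$ of $x^*$. Among the points with $\tilde f_i\le Ls+\Delta$ for all $i\ge1$, return one with the least value of $\tilde f_0$. Then $e(\hat x)\le Ls+2\Delta$, as required.
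\end{proof}

\begin{remark}[Scope of the method]
The random walks need the functions $\tilde f_i$ to be fixed. Errors chosen in response to the earlier steps of the method are not covered. The exponent $C_0$ produced by the proof is large, and we make no claim of practical efficiency. In comparison with \cite[Theorem 5]{KL}, we need no gradients and no nondegeneracy condition, but we require the objective to be strongly quasiconvex.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The gap between the two classes comes from functions $G+\psi(G)$, with $G$ strongly convex and $\psi$ nondecreasing. An example of this form appears in \cite[Remark 1]{KL}. We use it to place a deep well at the minimizer without changing the function elsewhere.

\begin{lemma}\label{lem:well}
Let $G$ be strongly convex with modulus $1$ and $L/2$-Lipschitz on $\Omega$. Let $z\in M$ and $\sigma>0$. Suppose that $G(x)-G(z)\ge\frac12\|x-z\|^2$ on $\Omega$, with equality on $B_\sigma(z)$. Then
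\[
 f(x)=G(x)-\frac L2(\sigma-\|x-z\|)^+
\]
is $L$-Lipschitz and strongly quasiconvex with modulus $1$. If $\|x-z\|\ge\sigma$, then $f(x)=G(x)$ and $f(x)-f(z)\ge L\sigma/2$.
\end{lemma}

\begin{proof}
We have $f=G+\psi(G)$, where $\psi(t)=-\frac L2\big(\sigma-\sqrt{2(t-G(z))}\big)^+$ is nondecreasing. Let $t=\max\{G(x),G(y)\}$. At the point $(1-\lambda)x+\lambda y$ we have $G\le t-\frac12\lambda(1-\lambda)\|x-y\|^2$ and $\psi(G)\le\psi(t)$. Since $t+\psi(t)=\max\{f(x),f(y)\}$, this proves \eqref{eq:sqc}. The other assertions follow from the formula for $f$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M=B_{R/2}(0)$, $m=0$ and $N\ge2$, and assume \eqref{eq:standing}. For every randomized method with at most $N$ evaluations, and for each estimate below, there are admissible $f_0,\tilde f_0$ for which the estimate holds with probability at least $1/2$:
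\begin{itemize}
\item[$(i)$] $\|\hat x-x^*\|\ge c\delta_*$;
\item[$(ii)$] $e(\hat x)\ge c(\Delta+L\rho N^{-1/n})$;
\item[$(iii)$] $e(\hat x)\ge c\mu\delta_*^2$.
\end{itemize}
In $(i)$ and $(iii)$, the function $f_0$ is strongly convex with modulus $\mu$.
\end{theorem}

\begin{proof}
Let $\mu=1$. We choose the instance at random and compare it with a fixed reference function. Fix the random bits of the method and run it on the reference function. This determines at most $N+1$ points, namely the evaluation points and the output. If $\tilde f_0$ equals the reference function at all of them, the run on $\tilde f_0$ is the same. Averaging over the random bits then yields a single instance with the required probability.

\emph{First case: $d\ge80$.} Put $\tau=\sqrt{20/d}\le1/2$. For a uniform random unit vector $\theta$, let
\[
 V=\{x:\ |\langle\theta,x\rangle|\le\tau\|x\|\}.
\]
Since $d\le2n/\ln N$, fact $(e)$ shows that $N+1$ fixed points all lie in $V$ with probability at least $1-2(N+1)N^{-5}\ge1/2$. The function
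\[
 \nu(x)=\max\{\langle p,x\rangle:\ \|p\|\le1,\ |\langle p,\theta\rangle|\le\tau\}
\]
is convex and $1$-Lipschitz. It equals $\|x\|$ on $V$, and $\nu(\theta)=\tau$. For $0<s\le R/2$, put $z=s\theta$, $r=\Delta/(2\tau s)$ and
\[
 G(x)=\tfrac12\|x\|^2+\max\Big\{-\langle z,x\rangle,\ \tfrac L4(\nu(x)-r)\Big\},\qquad
 \bar G(x)=\tfrac12\|x\|^2+\tfrac L4(\|x\|-r)^+ .
\]
The function $G$ is strongly convex with modulus $1$. It is $L/2$-Lipschitz on $\Omega=B_{3R/2}(0)$, because $L\ge8R$. The reference function $\bar G$ does not depend on $\theta$.

Let $x\in V$. If $\|x\|\ge2r$, then $\frac L4(\|x\|-r)\ge s\|x\|$, so $G(x)=\bar G(x)$. If $\|x\|\le2r$, then $|G(x)-\bar G(x)|\le2\tau sr=\Delta$. Hence, for any $f_0$ equal to $G$ on $V$, we may take $\tilde f_0=\bar G$ on $V$ and $\tilde f_0=f_0$ elsewhere. With probability at least $1/2$ the output then lies in $V$. Every $x\in V$ satisfies
\begin{equation}\label{eq:far}
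 \|x-z\|^2\ge\|x\|^2-2\tau s\|x\|+s^2\ge\tfrac34s^2 .
\end{equation}
Note also that $G(x)\ge\frac12\|x-z\|^2-\frac12s^2$, with equality wherever the first term of the maximum is active.

For $(i)$ and $(iii)$, take $s=\delta_*/9$ and $f_0=G$. The bounds $s^2\le d\Delta/81$ and $s^3\le L\sqrt d\,\Delta/729$ give $r\ge2\tau s$ and $r\ge8s^2/L$. Thus
\[
 \tfrac L4(\nu(z)-r)\le-\tfrac L8r\le-s^2 ,
\]
and the first term is active at $z$. It follows that $x^*=z$ and $e(x)\ge\frac12\|x-z\|^2$. Both estimates now follow from \eqref{eq:far}.

For $(ii)$, take $s=\rho/6$. Then $r=18s/\sqrt{20}\ge4s$. On $B_{s/2}(z)$ we have
\[
 \tfrac L4(\nu(x)-r)\le-\tfrac58Ls\le-\tfrac32s^2\le-\langle z,x\rangle .
\]
So Lemma \ref{lem:well} applies with $\sigma=s/2$. Let $f_0$ be the function it provides. By \eqref{eq:far}, we have $f_0=G$ and $e\ge L\rho/24$ on $V$. Since $\Delta\le L\rho$, this proves $(ii)$.

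\emph{Second case: $d<80$.} Now $\rho\le\delta_*\le9\sqrt\Delta$. Put $s=\sqrt\Delta/3\le R/3$. For $\|z\|\le s$, let
\[
 G_z(x)=\tfrac12\|x\|^2+\max\big\{\tfrac12\|z\|^2-\langle z,x\rangle,\ 2s(\|x\|-3s)\big\}.
\]
This function is strongly convex with modulus $1$ and $L/2$-Lipschitz on $\Omega$. It is at least $\frac12\|x-z\|^2$, with equality on $B_{2s}(0)$. For $\|x\|\ge7s$ the second term is active, so $G_z=G_0$. For $\|x\|\le7s$ we have $|G_z-G_0|\le8s^2\le\Delta$. We use $G_0$ as the reference function.

Take $\|z\|=s$. The function $\tilde f_0=G_0$ is admissible for both $G_z$ and $G_{-z}$. Every output is at distance at least $s$ from one of $\pm z$, and its error for the corresponding objective is at least $s^2/2=\Delta/18$. This proves $(i)$, $(iii)$, and the bound $c\Delta$ in $(ii)$.

Finally, put $\sigma=sN^{-1/n}/6$. A maximal $2\sigma$-separated subset of $B_s(0)$ has at least $(s/(2\sigma))^n\ge3N\ge2(N+1)$ points. Choose $z$ uniformly among them, and obtain $f_0$ from $G_z$ by Lemma \ref{lem:well}. Set $\tilde f_0=f_0$ where $\|x-z\|<\sigma$, and $\tilde f_0=G_0$ elsewhere. These open balls are disjoint, so $N+1$ fixed points all miss the chosen one with probability at least $1/2$. In that event,
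\[
 e(\hat x)\ge L\sigma/2\ge cL\rho N^{-1/n}.
\]
Taking whichever of the last two instances gives the larger bound proves $(ii)$.
\end{proof}

\begin{remark}[Constraints and distance to feasibility]
Theorem \ref{thm:lower} holds for every $m$, since one may add known inactive constraints. For $m\ge1$, one may also take a known objective and use the function from $(i)$, minus its minimum value, as a constraint. Then $Q=\{z\}$. Hence $\delta_*$ is also the optimal order of $\dist(\hat x,Q)$, the feasibility measure used in \cite{KL}.
\end{remark}

We close with the consequence for convex programs. It removes the polylogarithmic gap in the result of \cite{RL}, in the present model where evaluations are allowed throughout $\Omega$.

\begin{theorem}\label{thm:convex}
Consider problem \eqref{eq:P} with functions that are only assumed convex and $L$-Lipschitz on $\Omega$. In place of \eqref{eq:standing}, suppose that
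\[
 \varepsilon:=\min\big\{d\Delta,\ d^{1/4}\sqrt{LR\Delta}\big\}\le LR/8 ,
\]
and let $N\ge(n\ln(2\kappa))^{C_0}$. Then $N$ evaluations suffice to obtain $e(\hat x)\le C\varepsilon$ with probability at least $9/10$. If $M$ is a ball, every method with $N$ evaluations has $e(\hat x)\ge c\varepsilon$ with probability at least $1/2$ on some instance.
\end{theorem}

\begin{proof}
Put $\mu=\varepsilon/R^2$. Then $\delta_*=R\le L/(8\mu)$, and the lower bound is Theorem \ref{thm:lower}$(iii)$.

For the upper bound, add $\mu(\|x-x^0\|^2-R^2)$ to every $f_i$ and $\tilde f_i$. On $M$ this term lies in $[-\varepsilon,0]$. So the new problem is feasible, and its optimal value is at most $f_0^*$. Its data are $2L$-Lipschitz and strongly convex with modulus $2\mu$, and these parameters satisfy \eqref{eq:standing}. Theorem \ref{thm:upper}$(iii)$ solves it with error at most $C\mu R^2=C\varepsilon$. The error for the original problem is larger by at most $\varepsilon$.
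\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AD} G. Acosta, R. G. Dur\'an, An optimal Poincar\'e inequality in $L^1$ for convex domains, \emph{Proc. Amer. Math. Soc.} 132 (2004), 195--202.

\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in \emph{Flavors of Geometry}, Cambridge University Press, 1997, 1--58.

\bibitem{BLNR} A. Belloni, T. Liang, H. Narayanan, A. Rakhlin, Escaping the local minima via simulated annealing: optimization of approximately convex functions, \emph{COLT}, 2015.

\bibitem{BV} D. Bertsimas, S. Vempala, Solving convex programs by random walks, \emph{J. ACM} 51 (2004), 540--556.

\bibitem{CJ} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, \emph{NeurIPS}, 2020.

\bibitem{GLM} S.-M. Grad, F. Lara, R. T. Marcavillaca, Strongly quasiconvex functions: what we know (so far), \emph{J. Optim. Theory Appl.}, 2025.

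\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, \emph{Random Structures Algorithms} 11 (1997), 1--50.

\bibitem{KL} R. Khachatryan, F. Lara, Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization, arXiv:2611.15144, 2026.

\bibitem{Lara} F. Lara, On strongly quasiconvex functions: existence results and proximal point algorithms, \emph{J. Optim. Theory Appl.} 192 (2022), 891--911.

\bibitem{Loginov} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov, Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions, arXiv:2610.05517, 2026.

\bibitem{PLG} D. Pasechnyuk, A. Lobanov, A. Gasnikov, Upper bounds on the maximum admissible level of noise in zeroth-order optimisation, preprint, 2023.

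\bibitem{Polyak} B. T. Polyak, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, \emph{Soviet Math. Dokl.} 7 (1966), 72--75.

\bibitem{RL} A. Risteski, Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, \emph{NeurIPS}, 2016.

\bibitem{SV} Y. Singer, J. Vondr\'ak, Information-theoretic lower bounds for convex optimization with erroneous oracles, \emph{NeurIPS}, 2015.

\bibitem{ZLC} Y. Zhang, P. Liang, M. Charikar, A hitting time analysis of stochastic gradient Langevin dynamics, \emph{COLT}, 2017.

\end{thebibliography}

\end{document}
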